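\documentclass[pra,aps,onecolumn]{revtex4}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\ox}{\otimes}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\EE}{\mathbb E}
\newcommand{\CC}{\mathbb C}

\begin{document}

\title{Gaussian random codes and the keyless quantum capacity\\
under jamming with an observable cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a finite-dimensional memoryless quantum channel with a second input held by a jammer. The jammer knows the code, does not see the transmission, and may use any entangled state whose total cost stays within a linear budget. Sender and receiver share no key. Suppose that the cost is observable, meaning that jammer states which induce the same channel cost the same. We then determine the quantum capacity at every positive budget except one critical value. It is the regularised worst-case coherent information, optimised over inputs whose mean one-site marginal costs at least the budget to imitate with a completely positive symmetriser. This is a quantum counterpart of the Csisz\'ar--Narayan theorem, and the capacity can lie strictly between zero and the capacity against memoryless jamming. The converse, and the achievability of the single-letter rate, hold for arbitrary costs. The codes are the Gaussian subspaces of Hayden, Shor and Winter. We show that two independent families of Gaussian codewords stay distinguishable under all admissible attacks at once, and an information-uncertainty relation turns this into quantum error correction.
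\end{abstract}

\maketitle

\section{Problem and background}

A \emph{channel with a jammer} is a completely positive, trace preserving (cptp) map
\[
  \cN:\mathcal B(A\ox J)\longrightarrow\mathcal B(B),
\]
where the sender controls $A$ and an adversary controls $J$. A state $\sigma$ on $J$ induces the channel $\cN_\sigma(X)=\cN(X\ox\sigma)$. All spaces have finite dimension, written $|A|$ and so on. Logarithms are natural, $\|\cdot\|$ is the operator norm, and $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$. We omit identity factors, and write $\{X\le x\}$ for a spectral projector of $X$.

Jamming has a price. We fix an observable $K\ge0$ on $J$ with smallest eigenvalue $0$, and a \emph{budget} $\Lambda>0$. The \emph{cost} of $\sigma$ is $\tr\sigma K$. A state on $J^n$ is \emph{admissible} if it is supported on $\{K_1+\dots+K_n\le n\Lambda\}$. The jammer may use any admissible state. It may be entangled across the channel uses and may depend on the code, but it is uncorrelated with the state being sent.

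A code of dimension $N$ consists of cptp maps $\mathcal E$ from $\CC^N$ to $A^n$ and $\mathcal D$ from $B^n$ to $\CC^N$. There is no shared randomness. With $\Phi_N$ maximally entangled, the error is
\[
  P_{\rm err}=\max_{\sigma\ \rm admissible}
  \Bigl(1-\tr\bigl[\Phi_N\,(\mathcal D\circ\cN^{\ox n})
      \bigl(\mathcal E(\Phi_N)\ox\sigma\bigr)\bigr]\Bigr).
\]
The capacity $Q(\cN,\Lambda)$ is the supremum of $\liminf\frac1n\log N_n$ over sequences of codes with $P_{\rm err}\to0$.

Two quantities govern this capacity. The first is the coherent information $I_c(\rho;\mathcal M)=H(B)-H(RB)$, evaluated after sending a purification of $\rho$, with reference $R$, through the channel $\mathcal M$. For a state $\rho$ on $A^\ell$ put
\[
  I_\Lambda(\rho)=\frac1\ell\min_{\tr\sigma K\le\Lambda}I_c(\rho;\cN_\sigma^{\ox\ell}),
  \qquad
  \bar\rho=\frac1\ell\sum_{t=1}^\ell\rho^{A_t}.
\]
Against a memoryless jammer, who uses $\sigma^{\ox n}$ with $\tr\sigma K\le\Lambda$, the capacity is the compound capacity $Q_{\rm comp}(\cN,\Lambda)=\sup_{\ell,\rho}I_\Lambda(\rho)$ \cite{BBN}.

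The second is the price of imitating the sender. A \emph{symmetriser} is a cptp map $\cS$ from $A$ to $J$ such that
\[
  \cN\bigl(X\ox\cS(Y)\bigr)=\cN\bigl(Y\ox\cS(X)\bigr)\quad\text{for all }X,Y.
\]
For a state $\rho$ on $A$ let
\[
  \Lambda_0(\rho)=\min_{\cS\ \rm symmetriser}\tr K\cS(\rho),
  \qquad
  \Lambda_*=\max_\rho\Lambda_0(\rho),
\]
both being $+\infty$ if there is no symmetriser. Otherwise $\Lambda_0$ is concave and continuous, and is the value of a semidefinite program for one channel use.

We call the cost \emph{observable} if $\cN_\sigma=\cN_{\sigma'}$ implies $\tr\sigma K=\tr\sigma'K$. If different jammer states induce different channels, then every cost is observable.

Our codes are those of Hayden, Shor and Winter \cite{HSW}. The \emph{Gaussian code} of dimension $N$ and covariance $\widetilde\rho$ is spanned by $N$ independent complex Gaussian vectors with that covariance; details are in section~\ref{sec:code}. We prove a one-shot theorem, a memoryless coding theorem, and the capacity theorem which is their purpose. Throughout, $R'$ is a second copy of the reference $R$, and a prime on an operator means that $R$ and $R'$ are exchanged.

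\begin{theorem}\label{thm:oneshot}
Consider one use of a channel with dilation $V:AJ\to BE$, all states on $J$ being allowed. Let $\ket\psi\in RA$ be a unit vector, and define the isometry $\Psi=V(\ket\psi\ox1_J):J\to RBE$. Suppose that an operator $0\le T\le1$ on $RB$ and a projector $P$ on $RR'B$ with $PP'=0$ satisfy, for some $M$ and $\epsilon\le1/2$,
\begin{gather}
  \tr_RT^2\le M^{-1}1_B,\label{eq:small}\\
  \|(1-T)\Psi\|\le\epsilon,\qquad
  \|(1-T)T'\Psi\|\le\epsilon,\qquad
  \|(1-P)T'\Psi\|\le\epsilon,\label{eq:tests}
\end{gather}
where the last two operators have domain $R'J$. Let $N$ be a power of two with $2\le N\le M/4$. Then the Gaussian code of dimension $N$ and covariance $\psi^A$, with its best decoder, satisfies
\[
  \EE P_{\rm err}\le50\,\eta\,(\log d)^2,\qquad
  \eta=\max\Bigl\{\epsilon,\sqrt{N/M},\,3/\sqrt N\Bigr\},\quad
  d=N^2|R|^2|B||E|.
\]
\end{theorem}

The maximum over the jammer's states is inside this expectation. The test $T$ certifies coherent information, and $P$ decides which of two references belongs to the sender.

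\begin{theorem}\label{thm:iid}
Let $\cN$, $K$ and $\Lambda$ be arbitrary. Let $\varphi$ be a pure state on $(RA)^\ell$, for any $R$ and $\ell$, and put $\theta=\frac1\ell\sum_t\varphi^{R_tA_t}$. Suppose that there is no state $\omega$ on $R'J$ with $\tr\omega K\le\Lambda$ for which
\[
  \cN\bigl(\theta^{RA}\ox\omega^{R'J}\bigr)
\]
is invariant under exchanging $R$ and $R'$. Then Gaussian codes achieve every rate $0<q<I_\Lambda(\varphi^{A^\ell})$, with expected error exponentially small in $n$.
\end{theorem}

\begin{theorem}\label{thm:capacity}
If $\Lambda>\Lambda_*$, then $Q(\cN,\Lambda)=0$. If $\Lambda<\Lambda_*$ and the cost is observable, then
\begin{equation}\label{eq:capacity}
  Q(\cN,\Lambda)=\sup_{\ell\ge1}\ \
  \max_{\rho\text{ on }A^\ell:\ \Lambda_0(\bar\rho)\ge\Lambda}\ \
  \min_{\tr\sigma K\le\Lambda}\ \frac1\ell I_c(\rho;\cN_\sigma^{\ox\ell}).
\end{equation}
If $\Lambda<\Lambda_*$ and the cost is arbitrary, the right hand side is an upper bound on $Q(\cN,\Lambda)$ and its $\ell=1$ term is a lower bound. These bounds coincide if every $\cN_\sigma$ with $\tr\sigma K\le\Lambda$ is degradable.
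\end{theorem}

The upper bounds in Theorem~\ref{thm:capacity} are proved in section~\ref{sec:converse}. The lower bounds follow quickly from Theorem~\ref{thm:iid}, so we derive them here.

\begin{proof}[Proof of the lower bounds]
Since $\Lambda<\Lambda_*$, there is a state $\rho_*$ of full rank with $\Lambda_0(\rho_*)>\Lambda$. Let $\chi^{A_0A}$, with $|A_0|=|A|$, purify a state of full rank. The Choi correspondence gives two facts. Every state on $A_0J$ with marginal $\chi^{A_0}$ equals $(\id\ox\cS)\chi$ for some cptp map $\cS$. Also, $\cN(\chi\ox(\id\ox\cS)\chi)$ is symmetric in its two references only if $\cS$ is a symmetriser, because the operators $\tr_{A_0}[(X\ox1)\chi]$ span $\mathcal B(A)$.

For the $\ell=1$ term, take $\rho$ with $\Lambda_0(\rho)\ge\Lambda$ and mix in a little of $\rho_*$. This changes $I_\Lambda$ arbitrarily little, so we may assume that $\rho$ has full rank and $\Lambda_0(\rho)>\Lambda$. Let $\varphi=\chi$ purify $\rho$. If $\omega$ makes $\cN(\chi\ox\omega)$ symmetric, then $\omega^{R'}=\chi^R$. So $\omega$ comes from a symmetriser and costs more than $\Lambda$, and Theorem~\ref{thm:iid} applies. For degradable $\cN_\sigma$, subadditivity and concavity \cite{DS,YHD} give $I_c(\rho;\cN_\sigma^{\ox\ell})\le\ell I_c(\bar\rho;\cN_\sigma)$, so in that case larger $\ell$ adds nothing.

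Now let the cost be observable, and let $\rho$ on $A^\ell$ have $\Lambda_0(\bar\rho)\ge\Lambda$. Take $R=A_0\ox\CC^2$, the second factor being a flag. Let $\varphi$ purify $\rho^{\ox a}\ox\rho_*$ as follows: the last site carries a purification $\chi$ of $\rho_*$ and the flag $1$, and all other sites carry the flag $0$. With $\alpha=1/(a\ell+1)$ and some state $\theta_0$,
\[
  \theta=\alpha\,\chi\ox\proj1+(1-\alpha)\,\theta_0\ox\proj0,
  \qquad \theta^A=\alpha\rho_*+(1-\alpha)\bar\rho .
\]
Suppose that $\cN(\theta\ox\omega)$ is symmetric. Then $\omega^{R'}=\theta^R$, so $\bra1\omega\ket1=\alpha(\id\ox\cS)\chi$ with $\cS$ cptp. The block in which both flags are $1$ shows that $\cS$ is a symmetriser. Next, select the flag $1$ in one reference and trace out the other reference. The two ways of doing this agree, which says that
\begin{equation}\label{eq:pilot}
  \cN_{\omega^J}(X)=\cN\bigl(\theta^A\ox\cS(X)\bigr)=\cN_{\cS(\theta^A)}(X)
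  \quad\text{for all }X.
\end{equation}
By observability and concavity, $\tr\omega K=\tr K\cS(\theta^A)\ge\Lambda_0(\theta^A)>\Lambda$. Theorem~\ref{thm:iid} therefore gives
\[
  Q(\cN,\Lambda)\ge\frac{a\ell I_\Lambda(\rho)-\log|A|}{a\ell+1},
\]
and we let $a\to\infty$.
\end{proof}

The constraint in (\ref{eq:capacity}) can reduce the rate without making it zero. Let $A=J=\CC^{s+1}$ and $K=\proj0$, and let $\cN$ deliver both inputs in a random order. Each half of $\cN_\sigma(\rho)$ is in the state $(\rho+\sigma)/2$, so the cost is observable. The same marginal shows that a symmetriser must have $\cS(\rho)-\rho$ independent of $\rho$, and positivity then forces $\cS=\id$. Thus $\Lambda_0(\rho)=\bra0\rho\ket0$ and $\Lambda_*=1$. Not knowing the order costs at most $\log2$ of coherent information, and always $I_\Lambda(\rho)\le H(\bar\rho)$. For $\frac1{s+1}\le\Lambda<1$, with $H_2$ the binary entropy, we get
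\[
  H_2(\Lambda)+(1-\Lambda)\log s-\log2\ \le\ Q(\cN,\Lambda)\ \le\ H_2(\Lambda)+(1-\Lambda)\log s,
\]
whereas $Q_{\rm comp}\ge\log\frac{s+1}2$. Already for $s=16$ and $\Lambda=1/2$ we have $0<Q<Q_{\rm comp}$.

\medskip
The classical theory is the model for these results. Without a budget, Ahlswede \cite{Ahl} showed that the keyless capacity is either zero or equal to the capacity with shared randomness, because a short prefix can carry the key. Ericson \cite{Eri} identified symmetrisability as an obstruction. With a budget the prefix argument fails, since the jammer can afford to destroy any short prefix. Csisz\'ar and Narayan \cite{CN} solved this case with a decoder that compares candidate codewords in pairs. Equation~(\ref{eq:capacity}) is the analogue of their formula, which also leaves out the critical budget.

For quantum messages and no budget, Ahlswede's dichotomy was proved by Ahlswede, Bjelakovi\'c, Boche and N\"otzel \cite{ABBN} for classical jammers. Boche, Deppe, N\"otzel and Winter \cite{BDNW}, building on \cite{KMWY}, proved it for quantum jammers, and asked for the quantum form of symmetrisability. Later work treats classical messages with shared randomness or entanglement \cite{Bel,CYB}, and energy-limited bosonic jamming with shared correlations \cite{NS}. Closest in method is the theorem of Ma, Tan and Wright \cite{MTW}, who use matrix concentration to show that a Haar random code approximately corrects the whole span of a set of orthogonal unitary errors, up to the Hamming bound. In our setting the jammer may be able to inject entire codewords, which has to be dealt with separately.

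Our strategy is as follows. A decoder that compares codewords in pairs has no reason to preserve superpositions. The method of \cite{HSW} removes this difficulty: it is enough to distinguish classical messages in two Fourier-conjugate bases, and for a Gaussian code these two problems have the same distribution. (For the construction of quantum decoders from classical ones, see \cite{NMK,Uts}.) The main new step is Proposition~\ref{prop:main}, which compares two independent Gaussian families uniformly over the jammer's states. In its proof, knowledge of the Gaussian vectors helps the jammer no more, up to logarithmic factors, than entanglement with the reference $R'$ would. This is why symmetrisers have to be completely positive.

Section~\ref{sec:gauss} gives the Gaussian estimates and section~\ref{sec:code} describes the code. Theorem~\ref{thm:oneshot} is proved in section~\ref{sec:analysis}, Theorem~\ref{thm:iid} in section~\ref{sec:tests}, and the converse in section~\ref{sec:converse}. Auxiliary lemmas are in two appendices.

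\section{Gaussian matrices}\label{sec:gauss}

A \emph{standard Gaussian vector} $\ket g\in R$ has independent complex Gaussian coordinates of mean $0$ and variance $1$, so that $\EE\proj g=1_R$. Given independent such vectors $g_1,\dots,g_m$, and two copies $L,\widehat L$ of $\CC^m$, define
\[
  C=\frac1{\sqrt m}\sum_j\ket j^L\bra{g_j}^R,
  \qquad
  G=\sum_j\ket j^{\widehat L}\ket{g_j}^R .
\]
Thus $C$ maps $R$ to $L$. We regard $G$ as the operator which appends the displayed vector.

For $Y:X\to RZ$, put $|Y|_R=\|\tr_RYY^\dagger\|^{1/2}$. This is the operator norm of $Y$ with the index of $R$ moved to the input, so it obeys the triangle inequality. If $D$ does not act on $R$, and $T$ satisfies (\ref{eq:small}), then
\begin{equation}\label{eq:flat}
  |DY|_R\le\|D\|\,|Y|_R,\qquad
  |TY|_R\le\|Y\|/\sqrt M,\qquad
  |\Psi|_R\le1 .
\end{equation}
The first is immediate. The second follows from $TYY^\dagger T\le\|Y\|^2T^2$, and the third from $\tr_R\Psi\Psi^\dagger=V(\psi^A\ox1_J)V^\dagger$.

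\begin{lemma}\label{lem:gauss}
Let $Y$ be a fixed operator and $\lambda>0$. Each of the following bounds fails with probability at most $2de^{-\lambda^2/2}$, where $d$ bounds the input and output dimensions of the operator on the left:
\begin{align}
  \|CY\|&\le\lambda\max\bigl\{\|Y\|,\ |Y|_R/\sqrt m\bigr\}
     &&\text{for }Y:X\to RZ,\label{eq:contract}\\
  \|YG\|&\le\lambda\max\bigl\{\|Y\|,\ \sqrt m\,\|\tr_RY^\dagger Y\|^{1/2}\bigr\}
     &&\text{for }Y:RX\to Z.\label{eq:append}
\end{align}
\end{lemma}

\begin{proof}
We use \cite[Theorem 1.5]{Tropp}. Let $M_i$ be $d_1\times d_2$ matrices and $\xi_i$ independent standard real Gaussians, and put $v=\max\{\|\sum M_i^\dagger M_i\|,\|\sum M_iM_i^\dagger\|\}$. Then $\|\sum\xi_iM_i\|>\lambda\sqrt v$ has probability at most $(d_1+d_2)e^{-\lambda^2/2}$. Splitting into real and imaginary parts gives the same statement for complex Gaussians.

The coefficients of $CY$ are $m^{-1/2}\ket j\ox\bra i^RY$, and the two sums are $Y^\dagger Y$ and $m^{-1}1_L\ox\tr_RYY^\dagger$. The coefficients of $YG$ are $\ket j\ox Y\ket i^R$, and the two sums are $m\tr_RY^\dagger Y$ and $1_{\widehat L}\ox YY^\dagger$.
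\end{proof}

\section{The random subspace}\label{sec:code}

Take independent standard Gaussian vectors $g_1,\dots,g_N\in R$, and let $\ket{\gamma_j}=\bra{g_j}^R\ket\psi\in A$. These are Gaussian vectors with covariance $\psi^A$. As in \cite{HSW}, we orthonormalise them by
\[
  \Gamma=\sum_j\proj{\gamma_j},\qquad\ket{\phi_j}=\Gamma^{-1/2}\ket{\gamma_j},
\]
and encode $\ket j$ as $\ket{\phi_j}$. The conjugate basis is $\ket{\widehat\phi_k}=N^{-1/2}\sum_je^{2\pi ijk/N}\ket{\phi_j}$. It arises by the same recipe from the vectors $\widehat g_k=N^{-1/2}\sum_je^{-2\pi ijk/N}g_j$, which are again independent standard Gaussian vectors and give the same $\Gamma$ \cite{HSW}. The orthonormalisation error
\[
  \Delta=\Bigl(\frac1N\sum_j\bigl\|\ket{\phi_j}-\ket{\gamma_j}\bigr\|^2\Bigr)^{1/2}
\]
is the same in both bases.

\begin{lemma}\label{lem:ortho}
Under the assumptions of Theorem~\ref{thm:oneshot}, the $\gamma_j$ are almost surely linearly independent, and $\EE\Delta\le4\eta$.
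\end{lemma}

\begin{proof}
Fix a unit vector $s\in J$ and write $\Psi s=a+b$ with $a=T\Psi s$. Then $\|b\|\le\epsilon$ and $1-\epsilon\le\|a\|\le1$. By (\ref{eq:flat}), the Schmidt coefficients of $a$ across $R:BE$ are at most $M^{-1/2}$. The Schmidt rank $r$ of $\Psi s$ is the rank of $\psi^A$, and $1-\epsilon\le|\langle\Psi s|a\rangle|\le\sqrt{r/M}$. Hence $r\ge M/4\ge N$, which gives linear independence.

Let $\mathbf A$ and $\mathbf B$ be the matrices with columns $\bra{g_j}^R\ket a$ and $\bra{g_j}^R\ket b$. The columns of $\mathbf A+\mathbf B$ are $V(\gamma_j\ox s)$. So $\sqrt N\Delta$ is the Euclidean distance between the list of singular values of $\mathbf A+\mathbf B$ and $(1,\dots,1)$. This list is $1$-Lipschitz in the Hilbert--Schmidt norm, and $|x-1|\le|x^2-1|$ for $x\ge0$. Therefore
\[
  \sqrt N\Delta\le\|\mathbf B\|_2+\|\mathbf A^\dagger\mathbf A-1\|_2 .
\]
We have $\EE\|\mathbf B\|_2^2\le N\epsilon^2$. The $(i,j)$ entry of $\mathbf A^\dagger\mathbf A$ has mean $\delta_{ij}\|a\|^2$ and variance $\tr[(\tr_{BE}\proj a)^2]\le1/M$. So $\EE\|\mathbf A^\dagger\mathbf A-1\|_2^2\le4N\epsilon^2+N^2/M$, and $\EE\Delta\le3\epsilon+\sqrt{N/M}$.
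\end{proof}

\section{Performance analysis}\label{sec:analysis}

We pass from classical to quantum messages by the relation used in \cite{HSW}.

\begin{lemma}[Christandl and Winter {\cite[Lemma 1]{CW}}]\label{lem:uncertainty}
Let $\mathcal M$ be a channel from $\CC^N$ to $B$. Let $\chi$ and $\widehat\chi$ be the output Holevo quantities of the uniform ensembles on an orthonormal basis and on its Fourier conjugate. Then $\chi+\widehat\chi\le I(L:B)$, evaluated on $(\id_L\ox\mathcal M)\Phi_N$.
\end{lemma}

The classical statement that we need concerns two halves of the codebook. Let $\widehat J$ be a copy of $J$, used to purify the jammer's state.

\begin{proposition}\label{prop:main}
Under the assumptions of Theorem~\ref{thm:oneshot}, let $m=N/2$. Let $g_1,\dots,g_m\in R$ and $g'_1,\dots,g'_m\in R'$ be independent standard Gaussian vectors, with associated operators $C:R\to L$ and $C':R'\to L'$. Except with probability $16d^{-3}$,
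\[
  \bigl|\langle C'\Psi's|\,U\,|C\Psi s\rangle\bigr|\le32\,\eta\log d
\]
holds simultaneously for all unit vectors $s\in J\widehat J$ and all unitaries $U:LE\widehat J\to L'E\widehat J$.
\end{proposition}

Let us first see that this implies Theorem~\ref{thm:oneshot}. Each binary digit of the index splits $g_1,\dots,g_N$ into two independent halves, and likewise $\widehat g_1,\dots,\widehat g_N$. Apply the proposition to these $2\log_2N$ splittings. The total failure probability is at most $32N^{-5}\le\eta$. Suppose that no failure occurs, and fix any jammer state $\sigma$, with purification $s$.

For one half of a splitting, the average output state on $B$ has the purification
\[
  m^{-1/2}\sum_j\ket j\,V(\ket{\phi_j}\ox s),
\]
where $j$ runs over that half. This vector is within $\sqrt2\Delta$ of $C\Psi s$. By Uhlmann's theorem, the average outputs of the two halves have fidelity at most
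\[
  f=32\,\eta\log d+5\Delta .
\]
Here we used $2\sqrt2\Delta+2\Delta^2\le5\Delta$ for $\Delta\le1$; for larger $\Delta$ the bound is trivial.

Some measurement attains the fidelity of these two states \cite{FC}, and $H_2(x)\le2\sqrt{x(1-x)}\,\log2$. So each digit of a uniformly random index has conditional entropy at most $f\log2$ given $B$. Conditional entropy is subadditive, and hence $\chi,\widehat\chi\ge(1-f)\log N$.

Now send half of $\Phi_N$ through the code and the channel, and call its reference $L$. The state on $LBE\widehat J$ is pure, so Lemma~\ref{lem:uncertainty} gives
\[
  I(L:E\widehat J)=2\log N-I(L:B)\le2f\log N\le f\log d .
\]
Since $D(\rho\|\rho')\ge-2\log F(\rho,\rho')$, the state on $LE\widehat J$ has squared fidelity at least $1-f\log d$ with the product of its marginals. Uhlmann's theorem provides a decoder with error at most $f\log d$ against this $\sigma$.

The error is affine in the decoder and in $\sigma$, and both range over compact convex sets. By the minimax theorem, a single decoder has error at most $f\log d$ against every $\sigma$. Lemma~\ref{lem:ortho} and $d\ge4$ now give
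\[
  \EE P_{\rm err}\le\eta+32\,\eta(\log d)^2+20\,\eta\log d\le50\,\eta(\log d)^2,
\]
which is Theorem~\ref{thm:oneshot}.

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Let $G$ and $G'$ be the appending operators of the two families, with labels in $\widehat L$ and $\widehat L'$. Put $\lambda^2=8\log d$, and note that $\epsilon$, $2/\sqrt m$ and $\sqrt{m/M}$ are all at most $\eta$. We apply Lemma~\ref{lem:gauss} eight times, each with failure probability at most $2d^{-3}$.

By (\ref{eq:flat}), $|\Psi'|_{R'}\le1$ and $|(1-T)\Psi|_R\le2$. So (\ref{eq:contract}) and (\ref{eq:append}) give
\begin{equation}\label{eq:b1}
  \|C'\Psi'\|\le\lambda,\qquad\|C(1-T)\Psi\|\le\lambda\eta,\qquad
  \|TG\|\le\lambda,\qquad\|T'G'\|\le\lambda .
\end{equation}
Next let $Y$ be $(1-T')T\Psi'$ or $PT\Psi'$, with domain $RJ$. Exchanging the references in (\ref{eq:tests}), and using $P=P(1-P')$, we get $\|Y\|\le\epsilon$. Moreover,
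\[
  \tr_RY^\dagger Y\le\Psi'^\dagger(\tr_RT^2)\Psi'\le M^{-1}.
\]
The operator $(1-P)T'\Psi$ satisfies the same bounds with $R'$ in place of $R$. Thus (\ref{eq:append}) gives
\begin{equation}\label{eq:b2}
  \|(1-T')T\Psi'G\|\le\lambda\eta,\qquad
  \|PT\Psi'G\|\le\lambda\eta,\qquad
  \|(1-P)T'\Psi G'\|\le\lambda\eta .
\end{equation}
Finally, condition on $g_1,\dots,g_m$ and take $Y=(1-T')T\Psi'G=(1-T')(TG)\Psi'$. This does not depend on the $g'_k$. The operator $TG:B\to\widehat LRB$ does not act on $R'$, so (\ref{eq:flat}) and (\ref{eq:b1}) give $|Y|_{R'}\le2\lambda$. By (\ref{eq:contract}) and (\ref{eq:b2}),
\begin{equation}\label{eq:b3}
  \|C'(1-T')T\Psi'G\|\le\lambda^2\eta .
\end{equation}

The rest of the proof is deterministic. Fix $s$ and $U$, and let $U_{kj}=\bra k^{L'}U\ket j^L$, an operator on $E\widehat J$. For an operator $Z$ on $RR'B$ define
\[
  [Z]=\frac1m\sum_{j,k}\bigl\langle g_j\ox\Psi's\bigm|Z\ox U_{kj}\bigm|g'_k\ox\Psi s\bigr\rangle .
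\]
Both vectors lie in $RR'BE\widehat J$. Contracting $R$ and $R'$ shows that $[1]=\langle C'\Psi's|U|C\Psi s\rangle$, which is the quantity to be bounded. We use the identity
\[
  1=(1-T)+T(1-T')+T(1-P)T'+TPT'
\]
and show that each of the four terms contributes at most $\lambda^2\eta$ in modulus.

Since $T$ does not act on $R'$,
\[
  [1-T]=\langle C'\Psi's|U|C(1-T)\Psi s\rangle,
\]
which is bounded by (\ref{eq:b1}). With $\Phi=m^{-1/2}\sum_j\ket j\ket j$, expanding the labels gives
\[
  [T(1-T')]=\bigl\langle C'(1-T')T\Psi'Gs\bigm|U\bigm|\Phi^{L\widehat L}\ox\Psi s\bigr\rangle,
\]
which is bounded by (\ref{eq:b3}). In the same way, for any $Z_1,Z_2$ on $RR'B$,
\[
  [Z_1^\dagger Z_2]=\bigl\langle\Phi^{L'\widehat L'}\ox Z_1\Psi'Gs\bigm|U\bigm|
       \Phi^{L\widehat L}\ox Z_2\Psi G's\bigr\rangle,
\]
so $|[Z_1^\dagger Z_2]|\le\|Z_1\Psi'G\|\,\|Z_2\Psi G'\|$. For the third term take $Z_1=T$ and $Z_2=(1-P)T'$. For the fourth take $Z_1=PT$ and $Z_2=T'$. In each case one factor is at most $\lambda$ by (\ref{eq:b1}), and the other is at most $\lambda\eta$ by (\ref{eq:b2}). Altogether $|[1]|\le4\lambda^2\eta=32\,\eta\log d$.
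\end{proof}

\section{Tests for memoryless channels}\label{sec:tests}

We prove Theorem~\ref{thm:iid} by constructing $\psi$, $T$ and $P$ for $n$ channel uses. A quantity is \emph{negligible} if it is at most $e^{-cn}$ for all large $n$, with $c>0$ independent of $n$ and of the jammer's state.

There are two difficulties. If the jammer knew where the copies of $\varphi$ lie, he could concentrate his budget on some of them. We prevent this by mixing over permutations of the sites inside the covariance. Also, (\ref{eq:tests}) requires that $T'$ does not spoil the other two tests. We ensure this by making $T$ a smooth function of a sum of local terms.

\medskip\noindent\emph{Local observables.}
Choose $\delta>0$ with $q+6\delta<I_\Lambda(\varphi^{A^\ell})$. Replacing $\varphi$ by a tensor power changes neither $\theta$ nor $I_\Lambda$. By Lemma~\ref{lem:universal} in appendix~\ref{app:misc}, we may therefore assume that there is an operator $X>0$ on $(RB)^\ell$ with $\tr_{R^\ell}X=1$ and
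\begin{equation}\label{eq:mean-o}
  \tr\bigl[\cN_\sigma^{\ox\ell}(\varphi)\log X\bigr]>\ell(q+6\delta)
\end{equation}
for all $\sigma$ of cost at most $\Lambda$.

As $\omega$ ranges over the states of cost at most $\Lambda$, the differences $\tau-\tau'$, with $\tau=\cN(\theta\ox\omega)$, form a compact convex set. By assumption it does not contain $0$. Separating it from $0$, antisymmetrising and rescaling, we obtain a Hermitian $w$ on $RR'B$ with $w'=-w$ and
\begin{equation}\label{eq:mean-w}
  \tr\bigl[w\,\cN(\theta\ox\omega)\bigr]>2
\end{equation}
for all such $\omega$. By compactness, there is a $\zeta>0$ such that (\ref{eq:mean-o}) and (\ref{eq:mean-w}) persist for costs up to $\Lambda+2\zeta$, and with $\theta$ replaced by any state within trace norm $\zeta$ of it.

We take $n$ to be a multiple of $\ell$, and allow the jammer the range $\widetilde J$ of $\{\sum_tK_t\le n(\Lambda+\zeta)\}$. The extra budget covers all other large block lengths, for which we leave fewer than $\ell$ sites unused.

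Divide the sites into consecutive \emph{cells} of $\ell$ sites. For a permutation $\pi$ of the sites, let $\varphi_\pi$ be the state with one copy of $\varphi$ on each permuted cell. Let $O_\pi$ be the sum of the operators $\log X$ on the permuted cells, and let $W=\sum_tw_t$. With $V$ a dilation of $\cN$, put $\Psi_\pi=V^{\ox n}(\ket{\varphi_\pi}\ox1_{\widetilde J})$.

\begin{lemma}\label{lem:typical}
For uniformly random $\pi$, the operators
\[
  \EE\,\Psi_\pi^\dagger\{O_\pi<n(q+5\delta)\}\Psi_\pi\quad\text{on }\widetilde J,
  \qquad
  \EE\,\Psi_\pi^\dagger\{W<n\}\Psi_\pi\quad\text{on }R'^n\widetilde J
\]
have negligible norm.
\end{lemma}

\begin{proof}
We first prepare two applications of the de Finetti reduction, Lemma~\ref{lem:definetti}. Let $\xi$ be a permutation-invariant state on $J^n$ or $(R'J)^n$ whose part on $J^n$ is supported on $\widetilde J$. If $\tau$ costs more than $\Lambda+2\zeta$, then measuring the total cost and using Hoeffding's inequality shows that $F(\xi,\tau^{\ox n})$ is negligible, uniformly in $\tau$. Hence
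\begin{equation}\label{eq:dominate}
  \xi\le\operatorname{poly}(n)\int_{\mathcal C}\tau^{\ox n}\,d\tau+\xi_0,
\end{equation}
where $\mathcal C$ is the set of states of cost at most $\Lambda+2\zeta$, and $\xi_0\ge0$ has negligible trace.

The state $\xi=\EE\varphi_\pi$ also satisfies (\ref{eq:dominate}), with $\mathcal C=\{\tau:\|\tau-\theta\|_1\le\zeta\}$. Indeed, for $\tau\notin\mathcal C$, measure at every site the projector that best distinguishes $\tau$ from $\theta$, and count the successes. The mean counts in the two states differ by more than $n\zeta/2$. The count concentrates exponentially under $\tau^{\ox n}$ because the sites are independent, and under each $\varphi_\pi$ because the cells are independent.

Now evaluate the first operator in a jammer state. Moving the permutation from the sender to the jammer, we get the probability of $O_{\id}<n(q+5\delta)$ for the input $\varphi^{\ox n/\ell}$ and a permutation-invariant jammer state. By (\ref{eq:dominate}), it suffices to treat $\sigma^{\ox n}$ with $\sigma$ of cost at most $\Lambda+2\zeta$. The cells are then independent, and (\ref{eq:mean-o}) and Hoeffding's inequality apply.

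For the second operator, both $W$ and $\EE\varphi_\pi$ are permutation invariant, so we may symmetrise the state on $(R'J)^n$. Apply (\ref{eq:dominate}) to this state and to $\EE\varphi_\pi$. Up to a negligible term and a polynomial factor, we are left with tensor powers of states satisfying (\ref{eq:mean-w}). Hoeffding's inequality applies again.
\end{proof}

\noindent\emph{The covariance.}
We need only a small set of permutations, which we sample as in \cite{BDNW}. The operator Chernoff bound \cite[Theorem 19]{AW} implies the following. If $Z_1,\dots,Z_\kappa$ are i.i.d.\ operators in dimension $D$ with $0\le Z_r\le1$, then
\[
  \Pr\Bigl\{\Bigl\|\frac1\kappa\sum_rZ_r\Bigr\|>\|\EE Z_1\|+t\Bigr\}\le De^{-2\kappa t^2}.
\]
Take $\kappa=\lfloor e^{\delta n}\rfloor$ and $t=\kappa^{-1/3}$. Since $D=e^{O(n)}$, there are permutations $\pi_1,\dots,\pi_\kappa$ for which both averages in Lemma~\ref{lem:typical} remain negligible. Fix them, and define
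\[
  \widetilde R=\CC^\kappa\ox R^n,\qquad
  \ket\psi=\frac1{\sqrt\kappa}\sum_r\ket r\ket{\varphi_{\pi_r}},\qquad
  O=\sum_r\proj r\ox O_{\pi_r}.
\]
The label $r$ is only a part of the reference; sender and receiver share nothing. For the isometry $\Psi$ belonging to $\psi$,
\begin{equation}\label{eq:typical}
  \|\{O<n(q+5\delta)\}\Psi\|\quad\text{and}\quad\|\{W<n\}\Psi\|
  \quad\text{are negligible.}
\end{equation}

\medskip\noindent\emph{The tests.}
Let $b=\max\{\|\log X\|,\|w\|\}$. We use a Gaussian filter, a device familiar from many-body theory \cite{Has}.

\begin{lemma}\label{lem:filter}
There are functions $f_n:\mathbb R\to[0,1]$ with the following properties.
\begin{enumerate}
\item[(i)] $f_n(x)\le e^{x-n(q+2\delta)}$ for all $x$.
\item[(ii)] $f_n(x)\ge1-2e^{-\delta n/2}$ for $n(q+4\delta)\le x\le nb$.
\item[(iii)] For every fixed $\beta>0$, uniformly in $\pi$, the operator $f_n(O_\pi)$ is within negligible norm of a sum of operators each acting on at most $\beta n$ cells.
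\end{enumerate}
\end{lemma}

The proof is in appendix~\ref{app:filter}. We set
\[
  T=f_n(O),\qquad P=\{W>0\}.
\]
Since $W'=-W$, we have $PP'=0$. Since $\tr_{R^n}e^{O_\pi}=1$, property (i) gives $\tr_{\widetilde R}T^2\le\kappa e^{-n(q+2\delta)}$. So (\ref{eq:small}) holds with $M=e^{n(q+\delta)}$. By (ii) and (\ref{eq:typical}), $\|(1-T)\Psi\|$ is negligible.

For the other two conditions, choose $\beta$ with $2\beta\ell b<\min\{\delta,1\}$. Applying (iii) for each value of the label in $\widetilde R'$, we approximate $T'$ within negligible norm by a sum $T'_\beta$ of operators $Y$, each acting on that label and on at most $j=\beta\ell n$ sites.

Such a $Y$ lowers $O_{\pi_r}$ by at most $2jb$. To see this, write $O_{\pi_r}=O_{\rm in}+O_{\rm out}$, where $O_{\rm in}$ collects the cells that meet the sites of $Y$. Then $\|O_{\rm in}\|\le jb$, and $O_{\rm out}$ commutes with both $O_{\rm in}$ and $Y$. So $Y$ maps the range of $\{O_{\pi_r}\ge x\}$ into that of $\{O_{\rm out}\ge x-jb\}$, and hence into that of $\{O_{\pi_r}\ge x-2jb\}$. The same reasoning applies to $W$. As $Y$ does not act on the label in $\widetilde R$, we conclude that
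\[
  \{O<n(q+4\delta)\}\,T'_\beta\,\{O\ge n(q+5\delta)\}=0,
  \qquad
  \{W\le0\}\,T'_\beta\,\{W\ge n\}=0 .
\]
Together with (\ref{eq:typical}) and (ii), this shows that $\|(1-T)T'\Psi\|$ and $\|(1-P)T'\Psi\|$ are negligible.

Finally, apply Theorem~\ref{thm:oneshot} to $V^{\ox n}$ restricted to $A^n\widetilde J$, with reference $\widetilde R$ and with $N$ the power of two in $[e^{nq},2e^{nq})$. Then $\eta$ is negligible and $\log d=O(n)$. This proves Theorem~\ref{thm:iid}.\qed

\section{The converse}\label{sec:converse}

In this section the cost is arbitrary. The classical attack is to pass a random codeword through a symmetriser \cite{Eri,CN}. A quantum codeword, however, can be a superposition of parts which the jammer can and cannot afford to imitate. We show that the affordable part must have vanishing weight.

\begin{proposition}\label{prop:attack}
Let $\cS$ be a symmetriser, $\cS^*$ its adjoint, and $0<\delta<\Lambda$. Put $\Pi_\cS=\{\sum_t\cS^*(K)_t\le n(\Lambda-\delta)\}$. Every code of block length $n$ and dimension $N$ satisfies
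\[
  \bigl(\tr\Pi_\cS\,\mathcal E(1/N)\bigr)^2\le\frac1N+2\sqrt{\epsilon_0},
  \qquad \epsilon_0=P_{\rm err}+\frac{\|K\|}{\delta\sqrt n}.
\]
\end{proposition}

\begin{proof}
Let $(M_j)$ be the POVM on $A^nA^n$ which applies $\cS^{\ox n}$ to the second factor, then applies $\cN^{\ox n}$ and the decoder, and measures the basis $\ket j$. As $\cS$ is a symmetriser, each $M_j$ is invariant under exchanging the two factors. Let $\rho_j=\mathcal E(\proj j)$. If a state $\xi$ is supported on $\Pi_\cS$, then by Lemma~\ref{lem:cost} the state $\cS^{\ox n}(\xi)$ is within trace distance $\|K\|/(\delta\sqrt n)$ of an admissible state. Hence
\begin{equation}\label{eq:decodes}
  \frac1N\sum_j\tr(1-M_j)(\rho_j\ox\xi)\le\epsilon_0 .
\end{equation}
Let $x_j$ be a vector purifying $\rho_j$, and put $p_j=\|\Pi_\cS x_j\|^2$. The vectors
\[
  u_{jk}=x_j\ox\Pi_\cS x_k,\qquad v_{jk}=\Pi_\cS x_j\ox x_k
\]
have inner product $p_jp_k$. For $j\ne k$, insert $1=(1-M_j)+M_j$ and use $M_j\le1-M_k$ to get
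\[
  p_jp_k\le\bigl\|\sqrt{1-M_j}\,u_{jk}\bigr\|+\bigl\|\sqrt{1-M_k}\,v_{jk}\bigr\| .
\]
By (\ref{eq:decodes}), the first term has mean square at most $\epsilon_0$ over all pairs $(j,k)$. By exchange invariance, so does the second. Average over $j$ and $k$; the pairs with $j=k$ contribute at most $1/N$.
\end{proof}

Consider now codes of asymptotic rate at least $q>0$ with $P_{\rm err}\to0$, and fix a small $\delta>0$. Choose a finite set of states $\sigma$ of cost strictly below $\Lambda$ which is $\delta$-dense, in trace norm, among the states of cost at most $\Lambda$. For each of them, $\sigma^{\ox n}$ is within $o(1)$ of an admissible state. Choose also a finite set of symmetrisers whose operators $\cS^*(K)$ are $\delta$-dense among those of all symmetrisers.

Decompose $(\id\ox\mathcal E)\Phi_N$ into pure states. For each pure state, add up its decoding errors against the chosen $\sigma^{\ox n}$ and its weights on the chosen $\Pi_\cS$. By Proposition~\ref{prop:attack}, this sum has mean $o(1)$. So it is $o(1)$ for some pure state in the decomposition, whose marginal on $A^n$ we call $\rho$. Since $\cS^*(K)\ge0$, for large $n$ we have
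\begin{equation}\label{eq:almost}
  \Lambda_0(\bar\rho)\ge\Lambda-3\delta .
\end{equation}
If $\Lambda>\Lambda_*$, this is impossible for small $\delta$, and so $Q(\cN,\Lambda)=0$.

A state with overlap $1-\epsilon$ with $\Phi_N$ has coherent information at least $(1-2\epsilon)\log N-\log2$, by twirling and convexity. Data processing therefore gives $I_c(\rho;\cN_\sigma^{\ox n})\ge n(q-o(1))$ for each chosen $\sigma$. By the continuity theorem of Leung and Smith \cite{LS}, changing a channel by at most $\delta$ in diamond norm changes the coherent information of $n$ uses by at most $nc(\delta)$. Here $c(\delta)\to0$ as $\delta\to0$, and $c$ depends only on $|B|$. Hence
\begin{equation}\label{eq:rate}
  I_\Lambda(\rho)\ge q-c(\delta)-o(1).
\end{equation}

Let $\Lambda<\Lambda_*$. If $\Lambda_*=\infty$, then $\rho$ already satisfies the constraint in (\ref{eq:capacity}). Otherwise append $\lceil3\delta n/(\Lambda_*-\Lambda)\rceil$ sites, each in a state attaining $\Lambda_*$. By (\ref{eq:almost}) and concavity, the extended state satisfies the constraint, and the bound (\ref{eq:rate}) decreases by only $O(\delta)+o(1)$. Letting $n\to\infty$ and then $\delta\to0$ shows that $q$ is at most the right hand side of (\ref{eq:capacity}). This completes the proof of Theorem~\ref{thm:capacity}.\qed

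\section{Conclusion}

For observable costs and $\Lambda\ne\Lambda_*$, the lack of a key has exactly one effect on the quantum capacity. The sender must use inputs whose mean one-site marginal is expensive enough to imitate. Gaussian subspaces with a suitable covariance attain every rate that this restriction leaves.

The proof uses observability only after (\ref{eq:pilot}), and in two further cases it is not needed. If there is no symmetriser, the contradiction comes earlier. If the jammer is classical, meaning that $\cN$ first measures $J$, then (\ref{eq:pilot}) says that $\cN_{\omega^J}$ is entanglement breaking. This is impossible when $\omega$ is within the budget and $I_\Lambda(\rho)>0$. In both cases we may take $\rho_*$ maximally mixed, and with (\ref{eq:rate}) we obtain $Q=Q_{\rm comp}$ for every cost and budget.

We have not determined the capacity at $\Lambda=\Lambda_*$, nor in general for a cost that is not observable. In the latter case the jammer might use correlations between the sites of a codeword to produce the same effect more cheaply, so the correct constraint could involve more than $\bar\rho$. Our decoder is also obtained only through Uhlmann's theorem and the minimax theorem. It would be interesting to build it directly from the tests $T$ and $P$.

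\appendix

\section{Auxiliary lemmas}\label{app:misc}

Let $d\tau$ be the probability measure on states of a space $Z$ induced by uniformly random unit vectors $z\in Z\ox Z$. The next lemma is the fidelity-weighted form \cite{DSW} of the de Finetti reduction \cite{CKR}.

\begin{lemma}\label{lem:definetti}
Every permutation-invariant state $\xi$ on $Z^n$ satisfies
\[
  \xi\le D^2\int F(\xi,\tau^{\ox n})^2\,\tau^{\ox n}\,d\tau,
  \qquad D=(n+1)^{|Z|^2}.
\]
\end{lemma}

\begin{proof}
The state has a purification $x$ in the symmetric subspace of $(Z\ox Z)^{\ox n}$. The projector onto this subspace is $D_0\int\proj z^{\ox n}dz$ with $D_0\le D$. So for every $Y\ge0$ on $Z^n$,
\[
  \|\sqrt Yx\|\le D\int|\langle z^{\ox n}|x\rangle|\,\|\sqrt Yz^{\ox n}\|\,dz .
\]
Square this, apply the Cauchy--Schwarz inequality, and bound the overlap by the fidelity of the marginals.
\end{proof}

The following construction uses universal symmetric states, as in Hayashi's universal coding \cite{Hay}.

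\begin{lemma}\label{lem:universal}
For all $R$, $B$ and $a\ge1$, there is an operator $X>0$ on $(RB)^a$ with $\tr_{R^a}X=1$ such that, for every state $\tau$ on $RB$,
\[
  \tr\tau^{\ox a}\log X\ge a\bigl(H(B)_\tau-H(RB)_\tau\bigr)-2|R|^2|B|^2\log(a+1).
\]
\end{lemma}

\begin{proof}
Let $\Omega=\int\tau^{\ox a}d\tau$ and $\Omega_B=\tr_{R^a}\Omega$. By Lemma~\ref{lem:definetti}, $\tau^{\ox a}\le D^2\Omega$ for every $\tau$, with $D=(a+1)^{|R|^2|B|^2}$. In particular $\Omega>0$. Since $\Omega$ commutes with all $U^{\ox a}$, Schur--Weyl duality makes it a linear combination of permutations. It therefore commutes with the permutation-invariant operator $1\ox\Omega_B$.

Put $X=\Omega\,\Omega_B^{-1}$. Then $\tr_{R^a}X=1$ and $\log X=\log\Omega-\log\Omega_B$. The claim follows from the relative entropy bounds $D(\tau^{\ox a}\|\Omega)\le2\log D$ and $D((\tau^B)^{\ox a}\|\Omega_B)\ge0$.
\end{proof}

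\begin{lemma}\label{lem:cost}
In the notation of Proposition~\ref{prop:attack}, let $\xi$ be a state supported on $\Pi_\cS$. Then there is an admissible $\sigma$ with $\frac12\|\cS^{\ox n}(\xi)-\sigma\|_1\le\|K\|/(\delta\sqrt n)$.
\end{lemma}

\begin{proof}
Let $U$ be a dilation of $\cS$. Put $k=U^\dagger KU=\cS^*(K)$ and $D=KU-Uk=(1-UU^\dagger)KU$. Write $K^{(n)}$ and $k^{(n)}$ for the sums over the sites. Then $K^{(n)}U^{\ox n}-U^{\ox n}k^{(n)}$ is a sum of $n$ terms, each with $D$ in one position and $U$ elsewhere. Their ranges are orthogonal because $U^\dagger D=0$, so the sum has norm at most $\sqrt n\|K\|$. For $Y=\{K^{(n)}>n\Lambda\}U^{\ox n}\Pi_\cS$ it follows that
\[
  n\Lambda\|Y\|\le\|K^{(n)}Y\|\le\|Yk^{(n)}\|+\sqrt n\|K\|
  \le n(\Lambda-\delta)\|Y\|+\sqrt n\|K\| .
\]
So $\cS^{\ox n}(\xi)$ has weight at most $\|K\|^2/(\delta^2n)$ outside the admissible subspace. If this number is at least $1$, there is nothing to prove. Otherwise project onto the admissible subspace and normalise, which moves the state by at most the square root of that weight in trace distance.
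\end{proof}

\section{Proof of Lemma~\ref{lem:filter}}\label{app:filter}

Let $z$ be a real Gaussian variable of mean $0$ and variance $\delta n$. Noting that $b>q+6\delta$ by (\ref{eq:mean-o}), define
\[
  f_n(x)=\Pr\bigl\{n(q+3\delta)\le x+z\le n(b+\delta)\bigr\}.
\]
Markov's inequality for $e^z$ gives $f_n(x)\le e^{x-n(q+3\delta)+\delta n/2}$, which implies (i). In the range of (ii), the event holds whenever $|z|\le\delta n$, and this fails with probability at most $2e^{-\delta n/2}$.

For (iii), observe that $f_n$ is the indicator function of an interval convolved with a Gaussian density. Hence
\[
  f_n(O_\pi)=\int\widehat f_n(u)\,e^{iuO_\pi}\,du,
  \qquad|\widehat f_n(u)|\le nb\,e^{-\delta nu^2/2}.
\]
Choose $u_0>0$ with $(bu_0)^\beta\le1/4$. The part of the integral with $|u|>u_0$ has negligible norm. For $|u|\le u_0$, write
\[
  e^{iuO_\pi}=\bigotimes_{\rm cells}\bigl(1+(X^{iu}-1)\bigr),
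  \qquad\|X^{iu}-1\|\le bu_0,
\]
and expand the product. The terms with more than $\beta n$ factors $X^{iu}-1$ have total norm at most $2^n(bu_0)^{\beta n}\le2^{-n}$. Dropping them changes the integral by at most $2u_0nb\,2^{-n}$, and every remaining term acts on at most $\beta n$ cells.\qed

\end{document}
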